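# Redundancy of $d$-Semifaithful Coding for Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For variable-length coding of a finite-alphabet memoryless source under an almost-sure distortion constraint, the redundancy is $\log n/(2n)$ in the symmetric case (Sriramu and Wagner) and either $\log n/(2n)$ or $\log n/n$ in general (Fan), up to lower-order terms. We study a class of stationary sources that contains the Markov and hidden Markov sources with positive transition probabilities. At every distortion strictly between zero and the zero-rate level, we show that the redundancy is at least $\log n/n$ unless the tilted information is constant at all blocklengths, in which case it is at least $\log n/(2n)$. These bounds are attained under a regularity condition that strengthens tightness of the Shannon lower bound. The condition holds for all memoryless sources. It also holds at low distortion for hidden Markov sources with positive transitions, when the distortion measure vanishes exactly on the diagonal. Under Hamming distortion, the i.i.d. uniform source is the only source in the class with redundancy $\log n/(2n)$.

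## I. Introduction

The redundancy of lossy compression is the amount by which the best rate at blocklength $n$ exceeds the rate-distortion function. For prefix-free codes it depends on whether distortion is constrained on average or with probability one. Codes that meet the second constraint are called *$d$-semifaithful*. Logarithms are natural throughout, and this section suppresses lower-order terms.

For discrete memoryless sources, Zhang *et al.* [1] placed the $d$-semifaithful redundancy between $\frac{\log n}{2n}$ and $\frac{\log n}{n}$, under regularity assumptions. Sriramu and Wagner [2] proved that it equals $\frac{\log n}{2n}$, under both constraints, for a uniform source with a symmetric distortion measure. Fan [3] then settled all finite-alphabet memoryless sources, and general alphabets under further conditions. The $d$-semifaithful coefficient is $1/2$ if the tilted information is constant and $1$ otherwise. The same dichotomy governs pointwise redundancy [4].

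Less is known for sources with memory. Wyner and Ziv [5] bounded the gap between the $n$-letter rate-distortion function and its limit. Gray [6], [7] computed the limit for Markov sources below a critical distortion. Above it, no formula is known even for the binary symmetric chain. The general results of [8], [9] express the optimal rate through $n$-letter optimization problems, and [10] gives a $\sqrt n$-order converse for fixed-length coding of binary Markov sources. These results do not identify the logarithmic coefficient.

We prove the converse half of the memoryless dichotomy for a class of sources with memory, at every interior distortion level. We prove matching achievability at the levels that we call *regular*. For example, under Hamming distortion a binary symmetric Markov source with flip probability in $(0,1/2)$ has $d$-semifaithful redundancy at least $\frac{\log n}{n}$ at every $0<D<1/2$, with equality below Gray's critical distortion. The main theorem of [2] is a special case of our results.

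Achievability uses the first-match random code of [1] together with a local limit estimate, as in [2], [3].

The main work is in the converse. As in [3], [11], the obstacle to a low rate is a mismatch in fluctuations. Within a cell of a good code, the information density and the distortion are nearly constant, whereas under an optimal test channel they fluctuate. Earlier proofs quantify these fluctuations using the product form of the test channel, which is unavailable here. We work instead with the law of the source given the output of the code. Near-optimality forces this law to be almost Markov at most length scales. The sharp Young inequality then shows that the entropy of the information density and distortion of a window grows, scale by scale, as it would for a two-dimensional random walk.

We do not prove a matching upper bound at non-regular levels. Our converse also has remainder $o(\frac{\log n}{n})$, while the memoryless $d$-semifaithful result in [3] has remainder $O(\frac1n)$.

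## II. Problem Setup

Let $\mathcal X$ and $\mathcal Y$ be finite, and let $d:\mathcal X\times\mathcal Y\to[0,D_{\max}]$ satisfy $\min_y d(x,y)=0$ for all $x$. The source is stationary with law $P$, and every letter has positive probability. For an index set $A$, put $d_A=\sum_{j\in A}d(x_j,y_j)$. A subscript $n$ stands for $A=\{1,\dots,n\}$.

A function of a string is *$L$-Lipschitz* if changing one letter changes it by at most $L$. Relative entropy is written $\mathsf D(\cdot\|\cdot)$. The positive constants $c,C$ may change between lines. They depend only on the source, $d$ and $D$, unless a subscript shows otherwise.

**Definition II.1.** The source is *admissible* if there is a constant $K$ such that

1. $e^{-K}P(u)P(v)\le P(uv)\le e^{K}P(u)P(v)$ for all words $u,v$, and
2. $\operatorname{Var}f(X^n)\le Kn$ for all $n$ and all $1$-Lipschitz $f$.

Markov sources of any order with positive transition probabilities are admissible. So are finite-state hidden Markov sources with a positive transition matrix. The first property follows by comparing transition probabilities at the junction of $u$ and $v$. For the second, the continuations of any two pasts can be coupled to agree after a time with geometric tails, so the martingale differences of $f$ are bounded.

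Applying the first property at both ends of an interval $A$ gives, for every index set $G$ disjoint from $A$,
$$e^{-4K}\le \frac{P(x_A|x_G)}{P(x_A)}\le e^{4K}.\tag{1}$$
In particular, $\log P$ is $C$-Lipschitz.

**Definition II.2.** A *scheme* consists of an encoder and a decoder that share a random variable independent of $X^n$. For each value of this variable, the encoder's outputs are prefix-free. The rate is the expected length, in nats, divided by $n$. We write $R_n(D)$ for the infimum of the rates of schemes with $\mathbb E d_n\le nD$, and $\overline{R_n}(D)$ for the infimum under the constraint $d_n\le nD$ almost surely.

### A. Rate-distortion function

Let $r_n(D)=\min\{I(X^n;Y^n):\mathbb E d_n\le nD\}$ and $R_I(D)=\lim_n r_n(D)/n$. Subadditivity and convexity of $r_n$, together with
$$I(X_A,X_G;Y)\ge I(X_A;Y)+I(X_G;Y)-I(X_A;X_G),\tag{2}$$
give the bounds $nR_I\le r_n\le nR_I+K$ of [5].

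Put $\bar d(y)=\mathbb E d(X_1,y)$ and $D^*=\min_y\bar d(y)$, and fix $0<D<D^*$. Then $R_I(D)>0$. Indeed, the event $\{d_n\le n(D+D^*)/2\}$ has probability at least $c$ under any feasible joint law, and $O(1/n)$ under the product of its marginals. Hence $r_n(D)\to\infty$.

Every supporting slope $-\lambda$ of $R_I$ at $D$ is therefore negative. Given one, define
$$F=R_I(D)+\lambda D,\qquad Z_Q(x)=\sum_yQ(y)e^{-\lambda d_A(x,y)},$$
$$F_A=\min\,[I(X_A;Y_A)+\lambda\mathbb E d_A]=\min_Q\mathbb E[-\log Z_Q(X_A)].$$
By the preceding bounds,
$$nF\le F_n\le nF+K,\qquad F_A\ge|A|F-4K\ \text{ if $A$ is a union of two intervals.}\tag{3}$$

We use the standard optimality criterion [12]: $Q$ is a minimizer if and only if
$$\tilde P_{A,y}(x):=\frac{P(x)e^{-\lambda d_A(x,y)}}{Z_Q(x)}\quad\text{has total mass at most $1$ for every }y.\tag{4}$$
The mass then equals $1$ on the support of $Q$. The function $\psi_A=\log Z_Q$ is the same for all minimizers and is $\lambda D_{\max}$-Lipschitz. The *tilted information* [13] is $\jmath_n=-\psi_n-\lambda nD$.

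Let
$$F^*=\max_p\min_q\mathbb E_p[-\log Z_q(X)]=\min_q\max_x[-\log Z_q(x)],$$
where $p,q$ are single-letter laws, and let $p^*$ attain the maximum. Then $F\le F^*$. Since $F_w$ is additive for memoryless sources,
$$\mathbb E_{(p^*)^{\times w}}[-\log Z_Q]\ge wF^*\quad\text{for every law $Q$ on }\mathcal Y^w.\tag{5}$$

**Definition II.3.** The source is *extremal* at $D$ if $F=F^*$ for every supporting slope at $D$.

**Lemma II.1.** *We have $F=F^*$ if and only if $\jmath_n$ is constant for every $n$. Under Hamming distortion, this holds if and only if the source is i.i.d. uniform.*

All lemmas are proved in the Appendix.

**Definition II.4.** The level $D$ is *regular* if there are $\lambda>0$, a function $\phi$ on $\mathcal X$, a set $\mathcal Y_0\subset\mathcal Y$, and a channel $W'$ with positive entries from a finite alphabet to $\mathcal Y_0$, such that:

1. $W(x|y)=e^{\phi(x)-\lambda d(x,y)}$ satisfies $\sum_xW(x|y)\le1$ for all $y$, with equality on $\mathcal Y_0$.
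2. For every $n$, some input $S^n$ to the memoryless cascade $S^n\xrightarrow{W'}Y^n\xrightarrow{W}X^n$ produces the source law.
3. In this cascade, $\mathbb E d_n=nD$ and $\operatorname{Var}d_n=O(n)$.

Section VI verifies this condition in several cases.

## III. Main Result

Set $\kappa=1$ if the source is extremal at $D$, and $\kappa=2$ otherwise.

**Theorem III.1.** *For an admissible source and every $0<D<D^*$,*
$$\liminf_{n\to\infty}\frac{\overline{R_n}(D)-R_I(D)}{\frac{\log n}{n}}\ge\frac\kappa2.\tag{6}$$
*If $R_I$ is not affine on $[D,D^*]$, then also*
$$\liminf_{n\to\infty}\frac{R_n(D)-R_I(D)}{\frac{\log n}{n}}\ge\frac12.\tag{7}$$

**Theorem III.2.** *If, in addition, $D$ is regular, then*
$$\lim_{n\to\infty}\frac{\overline{R_n}(D)-R_I(D)}{\frac{\log n}{n}}=\frac\kappa2.$$
*If $D$ is regular and $R_I$ is not affine on $[D,D^*]$, then the ratio in (7) tends to $1/2$.*

A symmetric pair in the sense of [2] is extremal and regular at every $0<D<D^*$, and its $R_I$ is strictly convex. Theorem III.2 thus contains both limits proved there. Lemma II.1 and Section VI give the following consequence.

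**Corollary III.1.** *Under Hamming distortion, every admissible source other than the i.i.d. uniform one satisfies*
$$\overline{R_n}(D)\ge R_I(D)+(1-o(1))\frac{\log n}{n}\qquad\text{for all }0<D<D^*.$$
*If the source is hidden Markov with a positive transition matrix, this is an equality for all sufficiently small $D$.*

## IV. Proof of the Achievability Result

Let $D$ be regular, and let $Q$ be the law of $Y^n$ in the cascade. Then $Z_Q(x)=P(x)\exp(-\sum_j\phi(x_j))$, so (4) holds and $Q$ is optimal. The cascade attains $F_n$ at distortion $nD$. Hence $-\lambda$ is a supporting slope at $D$, and $\mathbb E\jmath_n\le nR_I(D)+K$.

We first estimate the probability of a distortion ball. Let $d_-(x)$ and $d_+(x)$ be the minimum and maximum of $d(x,\cdot)$ on $\mathcal Y_0$. These functions differ, since otherwise $D\ge D^*$. The one-letter cascade has full support on $\mathcal X\times\mathcal Y_0$, so $\mathbb E d_-<D<\mathbb E d_+$. For a small $c$, call $x\in\mathcal X^n$ *typical* if
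$$\sum_jd_-(x_j)\le n(D-c)\quad\text{and}\quad\sum_jd_+(x_j)\ge n(D+c).$$
The atypical strings have probability $O(1/n)$.

Given a typical $x$ and $S^n=s$, the $Y_j$ are independent, and each value in $\mathcal Y_0$ has probability at least $c$. Put $\Delta=\mathbb E[d_n|x,s]-nD$. Tilting by $e^{td_n}$, for some $|t|\le C$, moves the mean to $nD$. The variance lies in $[cn,Cn]$ throughout this range of tilts. Thus $|t|\le C|\Delta|/n$, and the tilted law has divergence at most $C\Delta^2/n$ from the original.

By the Berry–Esseen theorem, for a large constant $C_1$ and large $n$, the tilted law gives $[nD-C_1,nD]$ probability at least $c/\sqrt n$. Undoing the tilt,
$$\Pr(nD-C_1\le d_n\le nD\mid x,s)\ge\frac{c}{\sqrt n}\,e^{-C\Delta^2/n}.\tag{8}$$

Let $Q'$ be the equal mixture of $Q$ and the uniform law on $\mathcal Y^n$. We have $Q(y)=\Pr(y|x)\,e^{\psi_n(x)+\lambda d_n(x,y)}$ and $\mathbb E\Delta^2\le\operatorname{Var}d_n=O(n)$. Jensen's inequality and (8) therefore give
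$$-\log Q'\{y:d_n(x,y)\le nD\}\le a(x):=\jmath_n(x)+\tfrac12\log n+\xi(x),$$
where $\xi\ge0$ and $\mathbb E\xi\le C$. For atypical $x$ we take $\xi=Cn$ and use the uniform component.

Draw a shared i.i.d. codebook from $Q'$, and let $N$ be the index of the first codeword within distortion $nD$. Then $\mathbb E[N|x]\le e^{a(x)}$. The integer $T=\lceil\log_2\max(N,e^a)\rceil$ satisfies
$$0\le T\log2-a\le\log2+Ne^{-a}.$$
Send $T$ with a Shannon code, and then $N$ with $T$ bits. Since $H(T)\le\log(1+\mathbb E|T-\mathbb ET|)+C$,
$$n\overline{R_n}(D)\le nR_I(D)+\tfrac12\log n+\log(1+\mathbb E|\jmath_n-\mathbb E\jmath_n|)+C.$$
The mean deviation of $\jmath_n$ is always $O(\sqrt n)$, and it is zero for an extremal source. Hence $n\overline{R_n}(D)\le nR_I(D)+\frac\kappa2\log n+C$.

For the average constraint we use [14, Theorems 6 and 8]: a channel with information density $\imath$ can be simulated exactly with expected length at most $\mathbb E\imath+\frac12\log(1+\operatorname{Var}\imath)+C$. The channel from $X^n$ to $Y^n$ in the cascade has $\imath=-\psi_n-\lambda d_n$, whose variance is $O(n)$. This gives $nR_n(D)\le nR_I(D)+\frac12\log n+C$.

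Theorem III.2 now follows from Theorem III.1.

## V. Proof of the Converse Result

For (6) with $\kappa=2$, choose a slope with $F<F^*$. For (7), run the argument below with $\kappa=1$; the hypothesis there gives $F<\lambda D^*$.

Consider a scheme of rate $R_I(D)+\rho/n$. We may assume $\rho\le\log n$. Fixing a suitable value of the common randomness makes the reconstruction $Y=Y^n$ a function of $X=X^n$, with
$$H(Y)+\lambda\mathbb E d_n\le nF+\rho.\tag{9}$$
For a $d$-semifaithful scheme we can also retain $d_n\le nD$ and $H(Y)\le nR_I(D)+\rho$. Then (3) gives
$$\mathbb E|nD-d_n|\le\rho/\lambda.\tag{10}$$
By (3), (4) and (9), the function $\rho(y)=\mathsf D(P_{X|y}\|\tilde P_{n,y})$ is nonnegative and has mean at most $\rho$.

### A. Preliminary lemmas

For a bounded random vector $S$ in $\mathbb R^\kappa$, write $\mathsf H(S|V)=H(\lfloor S\rfloor\mid V)$, with the floor taken coordinatewise. A subscript $y$ on $\mathsf H$ or $\mathbb E$ means conditioning on $Y=y$. The *width* of a set is the smallest diameter of its projection onto a line.

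**Lemma V.1.**

*(a) If $\nu$ has mass at most $1$, then $\mathbb E_\mu|\log(\mu/\nu)|\le\mathsf D(\mu\|\nu)+2$.*

*(b) If $S'=S+\Delta+f(V)$, then $|\mathsf H(S'|V)-\mathsf H(S|V)|\le\kappa\log(1+\mathbb E|\Delta|)+C$.*

*(c) If under $\mu$ the vector $S$ is a sum of $m$ independent terms with ranges of diameter at most $R$, then $\mathbb E_{\mu'}|S-\mathbb E_\mu S|\le CR\sqrt m\,(1+\mathsf D(\mu'\|\mu))$ for every law $\mu'$.*

*(d) Let $S_1,\dots,S_m$ have finite joint and marginal differential entropies, and put $\tau=\sum_ih(S_i)-h(S_1,\dots,S_m)$. For every probability vector $\alpha$,*
$$h\Big(\sum_iS_i\Big)\ge\sum_i\alpha_ih(S_i)-\tau+\frac\kappa2(H(\alpha)-1).$$

*(e) Let $S$ be a sum of independent vectors. Suppose that $N$ of them take each of their values with probability at least $\theta$, and have ranges of diameter at most $R$ and width greater than $1$. Then $\max_z\Pr(\lfloor S\rfloor=z)\le C_{\theta,R}(1+N)^{-\kappa/2}$.*

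Arrange the $n$ positions on a cycle. An *arc* is a set of cyclically consecutive positions, and "avg" denotes the average over the $n$ rotations of a configuration of arcs.

A code may spend no rate on part of the block. To locate the remaining part, put $\omega(y)=\bar d(y)-F/\lambda\ge0$ for $y\in\mathcal Y$.

**Lemma V.2.** *There is a constant $\delta>0$ such that, for any $r\le n$, with probability $1-O(1/n)$ at least $\delta n$ arcs of length $r$ satisfy $\sum_j\omega(Y_j)\ge2\delta r$.*

For each $y$ with this property, *mark* the starting positions of exactly $\lceil\delta n\rceil$ such arcs. For other $y$, mark nothing. Let $p_A(y)$ be the fraction of $A$ that is marked. Then $\bar p:=\operatorname{avg}\mathbb E p_A(Y)=\delta+o(1)$.

The next two lemmas describe the law of $X$ given $Y$. For an arc $A$, put
$$J(A)=I(X_A;Y)+\lambda\mathbb E d_A-|A|F+4K,$$
which is nonnegative by (3).

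**Lemma V.3.** *There is a concave function $g$, with $0\le g\le C$ on $[0,n/\log n]$, such that the following hold for arcs $A$ of length at most $L\le n/\log n$.*

*(a) We have $\operatorname{avg}J(A)\le C$, and $\operatorname{avg}I(X_B;X_{A\setminus B}|Y)\le C$ for every sub-arc $B$.*

*(b) If $A$ consists of consecutive arcs $A_1,G,A_2$ with $|G|=\ell$, then*
$$\operatorname{avg}\,[I(X_{A_1};X_{A_2}|X_G,Y)+I(X_{A_1};X_{A_2}|X_G)]\le2\operatorname{osc}_{[\ell,L]}g,$$
*where osc is the maximum minus the minimum.*

**Lemma V.4.** *There is a constant $C_0$ such that every interval $A$ has a kernel $\nu_A(x_A|y)$ whose logarithm is $C_0$-Lipschitz in $x_A$, and*
$$\sum_{A:\,|A|=L}\mathbb E\,\mathsf D\big(P_{X_A|Y}\,\|\,\nu_A(\cdot|Y)\big)\le L\rho.$$

The last lemma shows that short windows fluctuate in all $\kappa$ directions. It is the only place where $F<F^*$ is used. From here on, the second coordinate of each pair is omitted when $\kappa=1$.

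**Lemma V.5.** *For every $\eta>0$ there is an $r$ with the following property. Let $V$ be a finite random variable, jointly distributed with a source block $X^r$, that determines a word $y\in\mathcal Y^r$. For each value $v$, let $\mu_v$ be a law on $\mathcal X^r$ with $C_0$-Lipschitz logarithm. Call $v$ thin if $\sum_j\omega(y_j)\ge2\delta r$ and the range of*
$$x\mapsto\Big(\log\frac{\mu_v(x)}{P(x)},\ d_r(x,y)\Big)$$
*has width at most $1+8K$. Then, with $b=I(X^r;V)+\lambda\mathbb E d_r-rF$,*
$$\Pr(V\text{ is thin})\le\eta(1+b)+C_r\,\mathbb E\,\mathsf D(P_{X^r|V}\|\mu_V).$$

### B. Growth of entropy across scales

Fix $\eta$, take $r$ from Lemma V.5, and use this $r$ for the marks. Define
$$\imath_A=\log\frac{P(X_A|Y)}{P(X_A)},\qquad T_A=(\imath_A,d_A),\qquad\Psi(t)=\operatorname*{avg}_{|A|=t}\mathbb E\big[p_A(Y)\,\mathsf H_Y(T_A)\big].$$

**Proposition V.6.** *Let $k\ge2$ be an integer and $m=k^2$. If $\ell\ge rm$ and $L=2m\ell\le n/\log n$, then*
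$$\Psi(L)\ge\Psi(\ell)+\kappa(\bar p-C\eta)\log k-C_r-C_{r,m}\Big(\operatorname{osc}_{[\ell,L]}g+\frac{L\log n}{n}\Big).$$

*Proof.* Let $A$ be an interval of length $L$, cut into $2m$ pieces of length $\ell$. Let $B_1,\dots,B_m$ be either the odd or the even pieces, and let $G$ be the union of the others. Given $Y=y$, put $p_i=p_{B_i}(y)$ and $p=\frac1m\sum_ip_i$, and define
$$\mu(x_A)=P(x_G|y)\prod_i\nu_A(x_{B_i}|x_G,y),\qquad\epsilon_y=\mathsf D(P_{X_A|y}\|\mu).$$
Let $\mu_0(x_A)=P(x_G)\prod_iP(x_{B_i}|x_G)$ and $\epsilon=\mathbb E\epsilon_Y+\mathsf D(P_{X_A}\|\mu_0)$.

By the chain rule, $\mathbb E\epsilon_Y$ is at most
$$\sum_iI(X_{B_i};X_{B_1},\dots,X_{B_{i-1}}|X_G,Y)+m\,\mathbb E\,\mathsf D(P_{X_A|Y}\|\nu_A).$$
For $i\ge2$, the $i$th summand is at most the information between the two sides of the piece preceding $B_i$, given that piece and $Y$. The same argument without $Y$ applies to $\mu_0$. Lemmas V.3(b) and V.4 now give, with the sum over intervals $A$,
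$$\frac1n\sum_A\epsilon\le2m\operatorname{osc}_{[\ell,L]}g+\frac{mL\rho}{n}.\tag{11}$$

*Step 1: reduction to a sum.* Put
$$S_i=\Big(\log\frac{\nu_A(X_{B_i}|X_G,Y)}{P(X_{B_i}|X_G)},\ d_{B_i}\Big),\qquad\Sigma=\sum_iS_i.$$
Under $\mu$, the $S_i$ are independent given $X_G$. We have
$$T_A=T_G+\Sigma+\Big(\log\frac{P(X_A|Y)}{\mu(X_A)}-\log\frac{P(X_A)}{\mu_0(X_A)},\ 0\Big).$$
The second coordinate of $S_i-T_{B_i}$ is zero, and its first coordinate is
$$\log\frac{\nu_A(X_{B_i}|X_G,Y)}{P(X_{B_i}|X_G,Y)}+\log\frac{P(X_{B_i}|X_G,Y)}{P(X_{B_i}|Y)}-\log\frac{P(X_{B_i}|X_G)}{P(X_{B_i})}.$$
Conditioning on $X_G$ lowers $\mathsf H_y(T_{B_i})$ by at most $I(X_{B_i};X_G|Y=y)$. Lemma V.1(a,b) and (1) therefore give
$$\mathsf H_y(T_A)\ge\mathsf H_y(\Sigma|X_G)-e_0(y),\qquad\mathsf H_y(S_i|X_G)\ge\mathsf H_y(T_{B_i})-e_i(y).\tag{12}$$
The errors are nonnegative, with $\mathbb E e_0\le C(1+\epsilon)$ and $\mathbb E e_i\le C(1+\epsilon+I(X_{B_i};X_G|Y))$.

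*Step 2: entropy at resolution $k$.* Suppose $p>0$. Let $U_1,\dots,U_m$ be uniform on $[0,1)^\kappa$ and independent of everything else, and put $\Sigma'=\sum_i(\lfloor S_i\rfloor+U_i)$.

Apply Lemma V.1(d), given $y$ and $X_G$, with $\alpha_i=p_i/(mp)$. Here $H(\alpha)\ge\log(mp)$, and $\tau$ has mean at most $\epsilon_y$. The differential entropy of a vector is at most the entropy of its floor, so
$$\mathsf H_y(\Sigma'/k\mid X_G)\ge\sum_i\alpha_i\mathsf H_y(S_i|X_G)-\epsilon_y+\frac\kappa2(\log p-1).$$
Under $\mu$ and given $X_G$, the difference $\Sigma'-\Sigma$ is a sum of $k^2$ independent bounded terms. By Lemma V.1(b,c), replacing $\Sigma'$ with $\Sigma$ costs at most $C(1+\epsilon_y)$. Since $p\log p\ge-1$,
$$p\,\mathsf H_y(\Sigma/k\mid X_G)\ge\frac1m\sum_ip_i\,\mathsf H_y(S_i|X_G)-C(1+\epsilon_y).\tag{13}$$
This also holds when $p=0$.

*Step 3: entropy between resolutions $k$ and $1$.* Since $\lfloor\Sigma/k\rfloor$ is a function of $\lfloor\Sigma\rfloor$, the difference
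$$\Phi_y=\mathsf H_y(\Sigma|X_G)-\mathsf H_y(\Sigma/k\mid X_G)$$
is a conditional entropy. It is nonnegative, and further conditioning can only lower it.

For $0\le t\le\ell-r$, let $\Omega_i\subset B_i$ be the window of length $r$ at offset $t$. Let $V$ consist of $Y$ and the letters of $X_A$ outside these windows. Let $mq_t$ be the number of windows with a marked starting position. Let $N_t$ count those among them for which the range of $S_i$ given $V$ has width greater than $1$.

Under $\mu$ and given $V$, the $S_i$ are independent, have ranges of diameter at most $Cr$, and take each value with probability at least $e^{-Cr}$. Parts (b,c) and part (e) of Lemma V.1 give, respectively,
$$\mathsf H_y(\Sigma/k\mid V)\le C_r(1+\epsilon_y),$$
$$\mathsf H_y(\Sigma|V)\ge\mathbb E_y\big[-\log\mu(\lfloor\Sigma\rfloor\mid V)\big]-\epsilon_y\ge\frac\kappa2\,\mathbb E_y\log(1+N_t)-C_r-\epsilon_y.$$
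As $N_t\le mq_t$, concavity of the logarithm gives $q_t\log(1+N_t)\ge\frac{N_t}{m}\log m-1$. Hence
$$q_t\Phi_y\ge\kappa\,\frac{\mathbb E_yN_t}{m}\log k-C_r(1+\epsilon_y).\tag{14}$$

Let $\mu_v$ be the law of $X_{\Omega_i}$ under $\mu$ given $V=v$. By (1), the first coordinate of $S_i$ is within $4K$ of $\log(\mu_v/P)$ plus a constant. So if $\Omega_i$ has a marked start but is not counted by $N_t$, then $v$ is thin for that window. Lemma V.5 yields
$$\frac{\mathbb EN_t}{m}\ge\mathbb Eq_t-C_r\epsilon-\frac\eta m\sum_i\big[1+J(\Omega_i)+I(X_{\Omega_i};X_{A\setminus\Omega_i}|Y)\big].\tag{15}$$

*Step 4: averaging.* Define $q_t$ by the same count of marks for all $0\le t<\ell$, so that its mean over $t$ is $p$. For $t>\ell-r$ use $\Phi_y\ge0$ in place of (14). This loses at most $\kappa(r/\ell)\log k\le1$.

Combine (12)–(15). Average over $t$, over $Y$, over the two choices of the $B_i$, and over the position of $A$. The two values of $p$ average to $p_A$. Lemma V.3(a) and (11) bound all the error terms.

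At most $L$ of the $n$ arcs are not intervals. For these use $\mathsf H_y(T_A)\ge0$. Since $\mathsf H(T_{B_i}|Y)\le C\log n$ by Lemma V.1(a,b), they cost at most $CL\log n/n$. ∎

### C. Completion of the proof

Iterate Proposition V.6 from $\ell=rm$ up to the last $L\le n/\log n$. There are $(1+o(1))\log n/\log(2m)$ steps. The oscillations of the bounded concave function $g$ have a bounded sum, and so do the terms $L\log n/n$. Therefore
$$\Psi(L)\ge\frac{\kappa(\delta-C\eta)\log k-C_r}{\log(2k^2)}\,\log n-o(\log n).\tag{16}$$

We now bound $\Psi(L)$ from above. For an arc $A$, either $A$ or $A^c$ is an interval. Comparing $P_{X|y}$ with $\tilde P_{A,y}\times\tilde P_{A^c,y}$ and using (1) gives
$$I(X_A;X_{A^c}|Y=y)\le\rho(y)+4K+\mathbb E_y(\psi_A+\psi_{A^c}-\psi_n)^+.\tag{17}$$
By (4), $\mathbb E\,e^{\psi_A+\psi_{A^c}-\psi_n}\le1$. The last term of (17) thus has mean at most $1$.

Because $Y$ is a function of $X$, the information density $\imath_n=-\log P(Y)$ is a function of $Y$. By (1), (17) and Lemma V.1(a),
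$$\mathbb E|\imath_A+\imath_{A^c}-\imath_n|\le\rho+C.$$
When $\kappa=2$, (10) gives $\mathbb E|d_A+d_{A^c}-nD|\le\rho/\lambda$. So $T_A$ is within mean distance $C\log n$ of a function of $(Y,X_{A^c})$, and Lemma V.1(b) gives $\mathsf H(T_A|Y,X_{A^c})\le C\log\log n$.

Multiply the inequality
$$\mathsf H_y(T_A)\le I(X_A;X_{A^c}|Y=y)+\mathsf H_y(T_A|X_{A^c})$$
by $p_A(y)\le1$ and average. The term $\rho(y)$ does not depend on $A$, and $\operatorname{avg}p_A(y)\le\lceil\delta n\rceil/n$. Hence
$$\Psi(L)\le\delta\rho+C\log\log n.\tag{18}$$
Compare (16) with (18). Let $n\to\infty$, then $k\to\infty$, then $\eta\to0$. This gives $\liminf\rho/\log n\ge\kappa/2$ and proves Theorem III.1.

## VI. On Regular Distortion Levels

**Proposition VI.1.** *The following levels are regular.*

*(a) Every $0<D<D^*$, for a memoryless source.*

*(b) Every sufficiently small $D>0$, for a hidden Markov source with a positive transition matrix, if $\mathcal Y=\mathcal X$ and $d(x,y)=0$ exactly when $x=y$.*

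*(c) Every $0<D<D_c=\frac12\big(1-\sqrt{1-p^2/(1-p)^2}\big)$, for the binary symmetric Markov source with flip probability $0<p<1/2$ under Hamming distortion.*

*Proof.* (a) Take an optimal single-letter test channel at $D$. Let $\mathcal Y_0$ be the support of its output law, let $W'$ produce that law regardless of its input, and set $\phi=\log P-\psi_1$.

(b) As $\lambda\to\infty$, the matrix $[e^{-\lambda d(x,y)}]$ tends to the identity. For large $\lambda$ there is thus a unique $\phi$ that makes $W$ a channel on all of $\mathcal Y$, and $W$ tends to the identity. Fix a positive channel $W'$ close to the identity, and let $\Theta$ be the inverse matrix of the cascade.

Let $\Pi$ be the transition matrix, $\sigma$ its stationary law, and $E_x$ the diagonal matrix of emission probabilities of $x$. Then
$$P(x^n)=\sigma E_{x_1}\Pi\cdots E_{x_n}\Pi\mathbf 1.$$
The signed measure $P\Theta^{\otimes n}$ has mass $1$. It has the same form, with each $E_x$ slightly perturbed.

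Let $\theta$ be the smallest entry of $\Pi$. Consider the cone of positive row vectors in which each entry is at least $\theta/2$ times the sum. It contains $\sigma$. If $v$ is in the cone and has sum $1$, then $vE_x\Pi$ has sum at least $c$, and each of its entries is at least $\theta$ times that sum. Small perturbations of $E_x\Pi$ therefore preserve the cone. So $P\Theta^{\otimes n}$ is a probability law for every $n$, and we take it as the law of $S^n$.

The mean $\mathbb E d(X_j,Y_j)$ does not depend on $j$ or $n$. It is positive and continuous in $\lambda$ and tends to $0$, so it takes every small positive value. Finally, choose $f$ with $\sum_xW(x|y)(f(x)-d(x,y))=0$ for all $y$. Given $Y^n$, the difference $d_n-\sum_jf(X_j)$ is a sum of independent centered terms. Admissibility then gives $\operatorname{Var}d_n=O(n)$.

(c) Gray [6] showed that, for every $n$, this source is the output of a binary symmetric channel with crossover probability $D_c$. That channel factors as a positive binary symmetric channel followed by one with crossover probability $D$. In this cascade $d_n$ is binomial. ∎

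## Appendix: Proofs of Lemmas

### Lemma II.1

Let $q^*$ attain $\min_q\max_x[-\log Z_q(x)]$. Then
$$nF\le F_n\le\mathbb E[-\log Z_{(q^*)^{\times n}}(X^n)]\le nF^*.$$
If $F=F^*$, this product law is optimal. Also $Z_{q^*}$ is constant, because every letter has positive probability. Conversely, if every $\psi_n$ is constant, then (5) gives $F_n\ge nF^*$, and so $F=F^*$.

Under Hamming distortion, the matrix $[e^{-\lambda d(x,y)}]$ is invertible and has constant row and column sums. A constant $Z_Q$ thus forces $Q$ to be uniform. Equality in (4) for all $y$ then forces $P$ to be uniform. Conversely, the uniform $Q$ satisfies (4) for the uniform source. ∎

### Lemma V.1

(a) Use $(\log(\nu/\mu))^+\le\nu/\mu$.

(b) The integer vector $\lfloor S'\rfloor-\lfloor S\rfloor-\lfloor f(V)\rfloor$ has mean norm at most $\mathbb E|\Delta|+C$. Its entropy is therefore at most $\kappa\log(1+\mathbb E|\Delta|)+C$.

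(c) Hoeffding's lemma gives $\mathbb E_\mu\exp\big(|S-\mathbb E_\mu S|/(R\sqrt m)\big)\le C$. Now use $\mathbb E_{\mu'}f\le\mathsf D(\mu'\|\mu)+\log\mathbb E_\mu e^f$.

(d) This is the entropic dual, in the sense of [16], of the sharp Young inequality. For exponents with $1/p_i=1-\alpha_i$, that inequality [15] states
$$\|g_1*\cdots*g_m\|_\infty\le\prod_i\big(\alpha_i^{\alpha_i}(1-\alpha_i)^{-(1-\alpha_i)}\big)^{\kappa/2}\|g_i\|_{p_i}.$$
The product of the constants is at most $e^{\kappa(1-H(\alpha))/2}$. Let $f_i$ be the density of $S_i$ and $f$ the density of the sum. Taking $g_i=f_i^{1-\alpha_i}$ gives
$$\int f\Big(\sum_is_i\Big)\prod_if_i(s_i)^{1-\alpha_i}\,ds\le e^{\kappa(1-H(\alpha))/2}.$$
The relative entropy of the joint density with respect to the normalized integrand is nonnegative, which gives the claim.

(e) Let $|t|\le1/R$. Each of the $N$ terms has two values $s,s'$ with $|t|\le|\langle t,s-s'\rangle|\le1$. Its characteristic function therefore has modulus at most $e^{-c\theta^2|t|^2}$. Esseen's inequality [17] bounds the probability of a unit cube by $C_R\int_{|t|\le1/R}|\mathbb Ee^{i\langle t,S\rangle}|\,dt$. Integration gives the claim. ∎

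### Lemma V.2

We first show that $\sum_{j=1}^n\omega(Y_j)\ge c_0n$ with probability $1-O(1/n)$, for some $c_0>0$. If $F<\lambda D^*$, then $\omega>0$ and this is immediate.

Otherwise $F=\lambda D^*$ and the code is $d$-semifaithful. Any two letters $y_0,y_1$ with $\omega=0$ must have $d(\cdot,y_0)=d(\cdot,y_1)$. If not, the uniform law on $\{y_0,y_1\}$ would give $F\le F_1<\lambda D^*$, by the strict inequality of arithmetic and geometric means. On the event $\sum_j\omega(Y_j)<c_0n$ we therefore have
$$nD\ge d_n\ge\sum_jd(X_j,y_0)-Cc_0n.$$
The sum has mean $nD^*$ and variance $O(n)$. For small $c_0$, the event has probability $O(1/n)$.

Choose $\delta$ with $(2+D_{\max})\delta\le c_0$. The mean of $\frac1r\sum_j\omega(Y_j)$ over arcs of length $r$ is at least $c_0$, and $\omega\le D_{\max}$. So at least a fraction $\delta$ of the arcs reach $2\delta$. ∎

### Lemma V.3

Let $\mathcal H(t)=\operatorname{avg}_{|A|=t}[H(X_A|Y)+H(X_A)]$ and $g(t)=\mathcal H(t)-\frac tn\mathcal H(n)$. Submodularity of entropy, applied to an arc and its shift by one position, shows that $g$ is concave. It vanishes at $0$ and $n$, so $g\ge0$.

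By Definition II.1 and (1), $H(X_A)$ is within $C$ of $|A|$ times the entropy rate. Write $\bar J(t)=\operatorname{avg}_{|A|=t}J(A)$. By the definition of $J$, the sum $\mathcal H(t)+\bar J(t)$ is then within $C$ of a fixed multiple of $t$. Since $\bar J(n)\le\rho+4K$ by (9),
$$g(t)+\bar J(t)\le\frac tn\bar J(n)+C\le C\qquad(t\le n/\log n).$$
Both terms on the left are nonnegative, so both are bounded.

For the rest of (a), let $t_1,t_2$ be the lengths of the two parts of $A\setminus B$. Subadditivity of entropy gives
$$\operatorname{avg}I(X_B;X_{A\setminus B}|Y)\le g(|B|)+g(t_1)+g(t_2)-g(|A|)\le C.$$
The average in (b) equals $g(|A_1|+\ell)+g(|A_2|+\ell)-g(\ell)-g(|A|)$, and all four arguments lie in $[\ell,L]$. ∎

### Lemma V.4

Let $\hat P_y$ be $\tilde P_{n,y}$ normalized to mass $1$. Its logarithm is $C_0$-Lipschitz for some constant $C_0$, and $\mathsf D(P_{X|y}\|\hat P_y)\le\rho(y)$. The chain rule writes $\mathbb E\,\mathsf D(P_{X|Y}\|\hat P_Y)$ as a sum of nonnegative one-letter terms $\rho_j$, with $\sum_j\rho_j\le\rho$.

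For an interval $A$ starting at $a$, set
$$\nu_A(x_A|y)=\sum_{x^{a-1}}P(x^{a-1}|y)\,\hat P_y(x_A|x^{a-1}).$$
Marginalizing, conditioning and mixing preserve the Lipschitz bound on the logarithm. By convexity, $\mathbb E\,\mathsf D(P_{X_A|Y}\|\nu_A)\le\sum_{j\in A}\rho_j$. Each $j$ lies in at most $L$ intervals of length $L$. ∎

### Lemma V.5

Write $X=X^r$, let $P_v$ be its law given $V=v$, and let $\mathbb E_v$ be the corresponding expectation. We take $r=Mw$, choosing first $w$ and then $M$ large. Unsubscripted constants depend on neither.

*Discarding unlikely values of $V$.* Since $\mu_v\ge e^{-Cr}$, Pinsker's and Markov's inequalities give $\frac12\mu_v\le P_v\le2\mu_v$ outside an event of probability at most $C_r\mathbb E\,\mathsf D(P_V\|\mu_V)$. Next, put
$$\zeta(v)=\mathsf D(P_v\|\tilde P_{r,y})=\mathsf D(P_v\|P)+\lambda\mathbb E_vd_r+\mathbb E_v\psi_r.$$
Then $\zeta\ge0$ and $\mathbb E\zeta\le b$. Also $\mathbb E|\psi_r+rF|\le C\sqrt r$. Hence $\mathbb E_vd_r\le r(F/\lambda+\delta)$ outside an event of probability at most $C(b+\sqrt r)/r$.

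Discard both events. Every remaining thin $v$ satisfies
$$\sum_j\bar d(y_j)-\mathbb E_vd_r\ge\delta r.\tag{19}$$
If $\kappa=1$, thinness gives $P_v\le CP$. The left side of (19) is then at most $C\sqrt r$ by admissibility. For large $r$ no thin $v$ remains, and the proof is complete.

*The form of a thin law.* Let $\kappa=2$. For some unit vector $(a_1,a_2)$, the function $a_1\log(\mu_v/P)+a_2d_r(\cdot,y)$ has oscillation at most $1+8K$. The oscillation of $\log(\mu_v/P)$ is at most $Cr$. That of $d_r(\cdot,y)$ is at least $\delta r$, by (19). Hence $|a_1|\ge c$ for large $r$. With $\beta=a_2/a_1$ we obtain $|\beta|\le C$ and
$$c\,\pi\le P_v\le C\pi,\qquad\text{where }\ \pi(x)\propto P(x)e^{-\beta d_r(x,y)}.$$
Put $\gamma=\lambda-\beta$ and
$$\xi=\log\frac{\pi}{\tilde P_{r,y}}=\psi_r+\gamma\,d_r(\cdot,y)+\text{const}.$$
Then $|\xi|\le Cr$, and Lemma V.1(a) gives $\mathbb E_v|\xi|+\mathbb E_\pi|\xi|\le C(1+\zeta)$.

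*Overwriting a random segment.* Cut the block into segments $B_1,\dots,B_M$ of length $w$. Let $\iota$ be uniform on $\{1,\dots,M\}$ and independent of $(X,V)$. For $u\in\mathcal X^w$, let $X^{(u)}$ be $X$ with the segment $B_\iota$ replaced by $u$.

Let $\pi_i(u)\propto P(u)e^{-\beta d_w(u,y_{B_i})}$. By (1), the law of $X_{B_i}$ under $\pi$, given the other letters, is within a factor $e^{8K}$ of $\pi_i$. So when $X\sim\pi$, the law of $X^{(u)}$ has density at most $e^{8K}\Lambda$ with respect to $\pi$, where
$$\Lambda(x)=\frac1M\sum_i\frac{\mathbf 1\{x_{B_i}=u\}}{\pi_i(u)}.$$
Each ratio is at most $e^{Cw}$ and has conditional mean at most $e^{8K}$ given the earlier segments. Azuma's inequality gives $\pi(\Lambda>e^{8K}+1)\le\exp(-Me^{-Cw})$. Hence, for $M$ large in terms of $w$,
$$\mathbb E_v|\xi(X^{(u)})|\le C\,\mathbb E_\pi|\xi|+CMw\,e^{Cw}\exp(-Me^{-Cw})\le C(1+\zeta).$$
Subtracting $\xi(X)$, we find that for every word $u$,
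$$\Big|\mathbb E_v\big[\psi_r(X^{(u)})-\psi_r(X)\big]+\gamma\,\mathbb E_v\big[d_r(X^{(u)},y)-d_r(X,y)\big]\Big|\le C(1+\zeta).\tag{20}$$

*The effect on $\psi_r$.* We split off one segment, as in the cavity method of statistical physics. Let $Q$ attain $F_r$, and let $Q'$ be its marginal outside $B_\iota$. Then
$$\psi_r(X^{(u)})=\log Z_{Q'}(X_{B_\iota^c})+\Gamma(u),$$
where $\Gamma=\log Z_{Q''}$ for a law $Q''$ on $\mathcal Y^w$ that depends only on $\iota$ and $X_{B_\iota^c}$. The first difference in (20) is thus $\Gamma(u)-\Gamma(X_{B_\iota})$.

Put $\bar\Gamma=\sum_uP(u)\Gamma(u)$. By (3), we have $\bar\Gamma\le-wF$ always, and
$$\mathbb E\,\Gamma(X_{B_\iota})\ge-F_r+(r-w)F-4K\ge-wF-5K.$$
Since $\Gamma$ is Lipschitz, (1) and admissibility give $\mathbb E|\Gamma(X_{B_\iota})-\bar\Gamma|\le C\sqrt w$. Together these imply $\mathbb E|\bar\Gamma+wF|\le C\sqrt w$. So
$$\chi(v)=1+\zeta(v)+\mathbb E_v|\Gamma(X_{B_\iota})-\bar\Gamma|+\mathbb E_v|\bar\Gamma+wF|$$
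has mean at most $b+C\sqrt w$.

First average (20) over $u\sim P$. The $\psi_r$ term is at most $\chi$ in absolute value, while the distortion difference is at least $\delta w$ by (19). Hence $|\gamma|w\le C\chi$.

Next average (20) over $u\sim(p^*)^{\times w}$. By (5), the $\psi_r$ term is at most $-w(F^*-F)+\chi$. Hence
$$w(F^*-F)\le C\chi+|\gamma|wD_{\max}\le C\chi.$$
Since $F<F^*$, every remaining thin $v$ has $\chi(v)\ge cw$. By Markov's inequality, these values have probability at most $C(b+\sqrt w)/w$. Adding the discarded events and taking $w$ large proves the lemma. ∎
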